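# The optimal learning time of a Hebbian neuron is set by the tails of its inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear Hebbian neuron with $N$ synapses has been estimated to need about $N^3/\log^2K$ samples to find one of $K$ sparse features. We ask how fast it can learn if its plasticity rule is chosen freely, with any nonlinearity and any step size at every step. We show that the answer is governed by the extreme values of the sources. For Laplacian sources, the best rule that can be prescribed in advance needs $(\tfrac43+o(1))N^3/\log^4K$ samples. It copies one input into the weights and then applies a cubic rule with an increasing learning rate. For $K=N$, rules that adapt to the whole past, and even know the true overlaps, gain only a factor of 256. Rules that take only small steps cannot beat $N^3/\log^2N$. For power-law tails of index $\alpha>4$ and $K=N$, the cubic law fails: the optimal exponent for prescribed rules is $\min(3-4/\alpha,\ \alpha/2-1)$, with a transition to one-shot learning at $\alpha=4+2\sqrt2$.

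## 1 Introduction

Nonlinear Hebbian plasticity lets a single neuron extract an independent component from whitened inputs [2], but it does so slowly. Brito [1] traced the delay to the initial weights, whose largest overlap with $K$ hidden features is about $\sqrt{2\log K/N}$. Optimizing the learning rate from that starting point gave a learning time proportional to $N^3/\log^2K$ for symmetric sources. This scaling was proposed as a limit on the number of synapses that a neuron can use.

Such a limit should not depend on which plasticity rule happens to be studied. Existing lower bounds for this neuron, however, fix the nonlinearity and assume small steps [5, 6]. They leave open whether a sliding threshold, a changing nonlinearity or an occasional large update could do much better. They also give the tails of the sources no role in the scaling.

Here we optimize over the rule itself and prove matching upper and lower bounds. One inequality limits how quickly any rule can amplify an overlap. What a rule can influence is the overlap from which amplification begins. Small steps average many inputs and produce weights with Gaussian extremes. A single large step gives the weights the heavier extremes of the sources.

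For Laplacian sources this establishes the cubic exponent for all rules and identifies the optimal logarithmic factor and constant. For power-law sources it changes the exponent.

## 2 Results

### 2.1 Hebbian rules with arbitrary nonlinearity and step size

We use the input model of [1], with $K\le N$ and $K\to\infty$. Each step brings a fresh sample $x=(s_1,\dots,s_N)$ with independent coordinates. The first $K$ are copies of a sparse source $s$, and the others are standard Gaussians. The rules below commute with rotations, so placing the features on the axes loses no generality.

We take $s$ to be a Gaussian scale mixture [13]. That is, $s=\sqrt V g$, with $g$ standard Gaussian and $V>0$ independent of mean one. Its excess kurtosis is $\kappa=3\operatorname{Var}V$. We consider two kinds of tail as $t\to\infty$:

- **(E)** $-\log P(|s|>t)\sim\lambda t^\beta$, with $0<\beta\le1$. The Laplacian has $\beta=1$, $\lambda=\sqrt2$ and $\kappa=3$.
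- **(P)** $P(|s|>t)\asymp t^{-\alpha}$, with $\alpha>4$. Student distributions are examples.

The initial weights are uniform on the unit sphere. With output $u_t=w_t^Tx_t$, a *Hebbian rule* is an update

$$
w_{t+1}=\frac{A_t(u_t)\,w_t+B_t(u_t)\,x_t}{|A_t(u_t)\,w_t+B_t(u_t)\,x_t|},\tag{1}
$$

where $A_t$ and $B_t$ are measurable functions with no common zero. The usual rule has $A_t=1$ and $B_t=\eta_tf$. We call the step $A_t=0$, $B_t=1$ *imprinting*.

A rule is *prescribed* if the functions $A_t,B_t$ are fixed before learning. They may depend on $N$, $K$ and the law of $s$. A rule is *informed* if they may also depend on the hidden features and on everything that happened before step $t$. Informed rules include sliding thresholds, adaptive learning rates and the overlap-dependent rate of [1].

The overlap is $d(w)=\max_{i\le K}|w_i|$. Fix a target $d_*\in(0,1)$. The optimal learning times $T_{\rm pre}$ and $T_{\rm inf}$ are the smallest numbers of steps within which some rule of the respective class reaches $d_*$ with probability at least $1/2$.

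### 2.2 A speed limit on the growth of overlaps

Write $x^\perp=x-uw$. Rescale the weights as $z=\sqrt{N'}\,w$, with $N'=N-N^{2/3}$. The numerator of (1) is a positive multiple of $z\cos\theta+x^\perp\sin\theta$ for an angle $\theta=\theta_t(u_t)$. Whenever $|x^\perp|^2\ge N'$, which holds with overwhelming probability,

$$
z_{t+1}=r_t\,(z_t\cos\theta+x_t^\perp\sin\theta),\qquad 0<r_t\le1.\tag{2}
$$

Choosing a rule therefore amounts to choosing a turning angle for each output.

We first describe the mechanism informally. Let $H(u)=u^3-3u$. Given $u$, a leading coordinate of $x^\perp$ has mean $m\approx\frac\kappa6H(u)z^3N^{-3/2}$. For every angle,

$$
(z\cos\theta+m\sin\theta)^2\le z^2+m^2.\tag{3}
$$

Since $EH(g)^2=6$, the signal adds on average at most $\kappa^2z^6/(6N^3)$ to $z^2$ per step. Amplifying a coordinate that starts at size $L$ should then take

$$
\tau(L)=\frac{3N^3}{\kappa^2L^4}\tag{4}
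$$

steps. The value $L=\sqrt{2\log K}$ gives the scaling of [1].

Small steps cannot improve on this scaling when $\log K\asymp\log N$. Call a rule *gradual* if $|\sin\theta|\le N^{-1/2}$ whenever $|u|\le\log N$ and $d\le N^{-1/4}$. The optimized rule of [1] is gradual.

**Theorem 1.** *Assume (E), or (P) with $\alpha>8$. There is $c>0$ such that every gradual informed rule has probability $o(1)$ of reaching $d_*$ within $cN^3/\log^2N$ steps.*

### 2.3 Optimal learning time for exponential tails

After imprinting, the coordinates of $z$ are essentially the source values themselves. Under (E), the largest of $n$ source magnitudes is asymptotic to

$$
b(n)=(\lambda^{-1}\log n)^{1/\beta},
$$

which is much larger than $\sqrt{\log n}$. A prescribed rule can thus start from $b(K)$. An informed rule can imprint nearly $N^3$ times and keep an exceptional sample. Neither strategy can be improved.

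**Theorem 2.** *Under (E),*

$$
T_{\rm pre}\sim\frac{3N^3}{\kappa^2\,b(K)^4},\qquad T_{\rm inf}\sim\frac{3N^3}{\kappa^2\,b(KN^3)^4}.\tag{5}
$$

*For each fixed $\epsilon>0$, the best success probability tends to zero at $1-\epsilon$ times these values and to one at $1+\epsilon$ times these values.*

For Laplacian sources with $K=N$, this reads

$$
T_{\rm pre}\sim\frac43\,\frac{N^3}{\log^4N},\qquad T_{\rm inf}\sim\frac1{192}\,\frac{N^3}{\log^4N}.
$$

After imprinting, the rule that attains (5) is

$$
w_{t+1}\propto w_t+\eta_tH(u_t)x_t,\qquad \eta_t=\frac{\kappa L^2}{6N^2}\Big(1-\frac t{\tau(L)}\Big)^{-1/2},\tag{6}
$$

with $L$ slightly below the relevant value of $b$.

### 2.4 Power-law tails and a transition to one-shot learning

Under (P), the largest of $K$ sources has size $K^{1/\alpha}$, so imprinting saves a power of $K$. A second strategy also becomes competitive. The neuron can leave its weights unchanged until an unusually large output signals that one source dominates the input, and then imprint that input. The better of these two strategies is optimal among prescribed rules.

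**Theorem 3.** *Under (P),*

$$
T_{\rm pre}=N^{o(1)}\min\Big(\frac{N^3}{K^{4/\alpha}},\ \frac{N^{\alpha/2}}K\Big).\tag{7}
$$

*If $\alpha\ge10$, then also $T_{\rm inf}=N^{o(1)}(N^{3\alpha}/K^4)^{1/(\alpha+4)}$.*

For $K=N$, the exponent in (7) is $\alpha/2-1$ up to $\alpha=4+2\sqrt2$ and $3-4/\alpha$ beyond it. It is below three for every finite $\alpha$. At $\alpha=10$, for instance, gradual rules need at least $N^{3-o(1)}$ samples, whereas the optimal exponents are $13/5$ for prescribed rules and $13/7$ for informed rules.

## 3 Discussion

### 3.1 Relation to earlier analyses of learning time

The cubic time scale of online Hebbian ICA goes back to the diffusion analyses of Rattray [3] and Basalyga and Rattray [4]. For one hidden feature, a fixed nonlinearity and small steps, the theory of Ben Arous, Gheissari and Jagannath [5] establishes it up to logarithms; see also [6]. Li and Jordan [7] analyze the cubic rule with $K=N$ under a sample requirement of order $N^4$, up to logarithms. Our bounds remove the restrictions on the rule and, under (E), determine the leading constant.

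Optimizing the function that multiplies a Hebbian update is an idea of Kinouchi and Caticha [9], developed for unsupervised learning by Van den Broeck and Reimann [10]. Inequality (3) is a form of their optimization. Those theories follow macroscopic overlaps in the limit of many inputs, where the extremes of individual weights do not appear.

Initializing at a data point is common in dictionary learning [11]. Qu, Sun and Wright [12] proved that it gives a useful initial bias for finding a sparse vector in a subspace. Our contribution on this point is the converse: no prescribed sequence of Hebbian steps improves on it, except by the one-shot mechanism of Theorem 3.

Algorithms outside the class (1) can be faster. About $N^2$ samples suffice for batch spectral methods [8], and for a smoothed loss when $K=1$ [6]. These methods use more of each input than one projection to decide on an update.

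### 3.2 Implications for synapse numbers and plasticity

For Laplacian sources, Theorem 2 strengthens the connectivity argument of [1]. With $T$ samples, no rule of the form (1) supports more than $T^{1/3}$ synapses, up to logarithms. For power-law sources the attainable number is polynomially larger, so estimates for real neurons require the tails of their input distributions.

The results also give a computational role to large, single-trial weight changes, such as those observed in hippocampal neurons [14]. In this model they are necessary for optimal speed, even when the imprinted pattern is an ordinary input that is nearly orthogonal to every feature.

### 3.3 Extensions left open

Our proofs do not cover skewed sources, overcomplete inputs, or rules that store a second vector, such as momentum. Rules that adapt only to their own past outputs lie between our two classes, and we have not located their optimum within that interval. We have also not determined $T_{\rm inf}$ for $\alpha<10$.

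## 4 Methods

### 4.1 Conventions

Constants $c,C>0$ may depend on the source law and on fixed parameters, but not on $N$, $K$ or the rule. We call an event *likely* if its probability tends to one. Put $V_i=1$ for $i>K$, and define

$$
X=\sum_iw_i^2V_i,\qquad q=\sum_{i\le K}w_i^4\le d^2.
$$

Given the $V_i$, the output has the centered Gaussian density $\varphi_X$ of variance $X$. We write $\varphi=\varphi_1$. Note that $P(\sqrt V>t)\le CP(|s|>t)$.

We use the Fuk–Nagaev inequality for martingales [15]. If $M_0=0$ and the increments have conditional fourth moments at most $a^4$, then

$$
P\Big(\max_{t\le n}|M_t|\ge y\Big)\le2e^{-cy^2/(na^2)}+Cna^4/y^4.\tag{8}
$$

### 4.2 The input conditioned on the output

Set

$$
\omega=\log^{-6}N,\qquad \Xi=\max\Big(|X-1|,\ \max_{i\le K}w_i^2V_i\Big),\qquad \chi=\min\big(1,(2-\Xi/\omega)_+\big).
$$

Call a sample *regular* if $|u|\le\log N$ and an auxiliary independent uniform variable on $[0,1]$ is below $\chi$.

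**Lemma 1.** *Fix $\gamma,\epsilon>0$. The following hold for large $N$, uniformly over $d(w)\le2N^{-\gamma}$, $|u|\le\log N$ and $i\le K$.*

*(a) A sample is irregular with probability at most $N^{-10}$ under (E). Under (P), the bound is $N^{-10}+N^{o(1)}\sum_{j\le K}|w_j|^p$ for any $4<p<\alpha$.*

*(b) On the event of regularity, $u$ has sub-probability density $(1+o(1))\varphi(u)$.*

*(c) Given $u$ and regularity, $x_i^\perp$ has mean*

$$
m_i=w_i\Big[\frac\kappa6H(u)(w_i^2-q)+o(d^2)\Big].
$$

*(d) Under the same conditioning, $\xi_i=x_i^\perp-m_i$ satisfies $P(|\xi_i|>(1+\epsilon)t+1)\le CP(|s|>t)$ for all $t\ge0$.*

*Proof.* (a) Truncate each $w_j^2V_j$, $j\le K$, at $\omega/\log^2N$. The tail assumptions give the stated bound on the probability that any truncation acts. The truncated sum has variance at most $Cq$, and its mean is shifted by at most $Cq\log^2N/\omega=o(\omega)$. Bernstein's inequality bounds the remaining probability of $\Xi>\omega$ by $e^{-c\log^2N}$. A bound of the same form holds for the event that $X\le2$ and $|u|>\log N$.

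(b) Where $\chi>0$, we have $\varphi_X(u)/\varphi(u)=1+O(\log^{-4}N)$. Also $P(\Xi\ge\omega)\le Cq/\omega^2\le N^{-\gamma}$. Hence

$$
E[\chi\varphi_X(u)]=\big(1+O(\log^{-4}N)\big)\varphi(u).
$$

It follows too that the conditional law of $(V_j)$ has density at most two with respect to its prior.

(c) Given $(V_j)$ and $u$, the coordinate $x_i$ is Gaussian with mean $w_iV_iu/X$ and variance at most $V_i$. Therefore

$$
m_i=\big(1+O(\log^{-4}N)\big)\,w_i\,E[(V_i-X)F],\qquad F=\chi\,\frac{u\varphi_X(u)}{X\varphi(u)}.
$$

By the heat equation for $\varphi_X$, we have $\partial F/\partial V_j=w_j^2(H(u)/2+o(1))$ where $\Xi<\omega$. Everywhere, $F$ is Lipschitz in $V_j$ with constant $Cw_j^2\log^7N$.

Let $F'$ be $F$ with $V_j$ replaced by an independent copy $V_j'$. Since $\Xi$ is convex in $V_j$, it stays below $\omega$ between the two values, except with probability $2N^{-\gamma}$. This exception is negligible by Hölder's inequality, as $V$ has a moment of order greater than two. Thus, for $j\le K$,

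$$
E[(V_j-1)F]=\tfrac12E[(V_j-V_j')(F-F')]=w_j^2\Big(\frac\kappa6H(u)+o(1)\Big).
$$

Now use $V_i-X=(V_i-1)-\sum_{j\le K}w_j^2(V_j-1)$.

(d) Where $\chi>0$, we have $|w_iV_iu/X|\le C\sqrt{\omega V_i}\log N=o(\sqrt{V_i})$. Also $uw_i+m_i=o(1)$. So $|\xi_i|$ is stochastically dominated by $(1+\epsilon)\sqrt{V_i}\max(|g|,1)+1$. The density bound in (b) finishes the proof. ∎

### 4.3 Turning does not create heavier tails

Write $\langle z\rangle=\sqrt{1+z^2}$. Under (E), let $\Psi(z)=\exp(\lambda'\langle z\rangle^\beta)$ with $0<\lambda'<\lambda$. Under (P), let $\Psi(z)=\langle z\rangle^p$ with $4<p<\alpha$.

**Lemma 2.** *Fix $\epsilon>0$ and let $\xi=\xi_i$ be as in Lemma 1. If $|\sigma'|\le|\sigma|\le1$ and $\rho^2\le1-\epsilon\sigma^2$, then for all real $z$,*

$$
E\Psi(\rho z+\sigma'\xi)\le(1-c\sigma^2)\Psi(z)+C\sigma^2.
$$

*Proof.* Expand to second order around $\rho z$. The linear term has mean zero. We have $|\Psi''(a+b)|\le C\Psi(a)\Psi(b)$ under (E), and $|\Psi''(a+b)|\le C\langle a\rangle^{p-2}\langle b\rangle^{p-2}$ under (P). By Lemma 1(d), the expectation is at most

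$$
(1+C\sigma^2)\Psi(\rho z)\quad\text{under (E)},\qquad \Psi(\rho z)+C\sigma^2\langle z\rangle^{p-2}\quad\text{under (P)}.
$$

For $|z|\ge1$ we have $\langle\rho z\rangle^2\le(1-\epsilon\sigma^2/2)\langle z\rangle^2$. Both expressions are therefore at most $(1-c\sigma^2)\Psi(z)$ once $|z|$ exceeds a constant. Below that constant, both are at most $\Psi(z)+C\sigma^2$ and $\Psi(z)$ is bounded, which suffices. ∎

### 4.4 Lower bounds on learning time

Let $\|\cdot\|$ be the maximum norm under (E) and the $\ell^p$ norm under (P), in both cases over the first $K$ coordinates. Then $\Psi(\|v\|)\le C\sum_{i\le K}\Psi(v_i)$. Put $Z_t=\|z_t\|$.

Fix small $\epsilon,\gamma>0$, a level $L\to\infty$ with $L\le N^{1/2-2\gamma}$, and a horizon $T\le(1-4\epsilon)\tau(L)$.

**An envelope for the signal.** Define $\Lambda_0=L$ and

$$
G_t^2=\frac{(1+2\epsilon)\kappa^2}{36N^3}\big(H(u_t)^2+\epsilon\big),\qquad \Lambda_{t+1}^2=\Lambda_t^2\,(1+G_t^2\Lambda_t^4).
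$$

Call step $t$ *good* if four conditions hold:

1. $Z_t\le N^{1/2-\gamma}$;
2. the sample is regular;
3. $|x_t^\perp|^2\ge N'$;
4. $\Lambda_{t+1}\le\epsilon^{-1/4}L$.

Let $\mathcal A_t$ be the event that all steps before $t$ are good. It suffices to show that $\mathcal A_{T+1}$ is likely, since the overlap then stays below $2N^{-\gamma}$ through step $T$.

Condition 3 is unlikely to be the first to fail. Indeed, the lower tail bound for sums of nonnegative variables gives $P(|x|^2<N'+\log^2N)\le e^{-cN^{1/3}}$.

The same is true of condition 4. We have $\Lambda_{t+1}^{-4}\ge\Lambda_t^{-4}-2G_t^2$. By Lemma 1(b) and Chebyshev's inequality for martingales, the sum of $2G_t^2$ over steps satisfying conditions 1 and 2 is likely at most

$$
(1+3\epsilon)(1-4\epsilon)L^{-4}\le(1-\epsilon)L^{-4}.
$$

It remains to control conditions 1 and 2.

**Separating the excursions above the envelope.** By Lemma 1(c), $m_i=\Gamma_iz_i$ with $\Gamma_i^2\le(1-\epsilon)G_t^2Z_t^4$. Here we used that $w_i^2$ and $q$ both lie in $[0,d^2]$. On the first $K$ coordinates, write $z=\zeta+y$, where $\zeta_0=z_0$ and

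$$
\zeta_{i,t+1}=r_t\Big[\big(\cos\theta+\Gamma_i\mathbf 1_{\{Z_t\le\Lambda_t\}}\sin\theta\big)\zeta_{i,t}+\xi_i\sin\theta\Big].
$$

Thus $y$ stays zero until $Z_t$ first exceeds $\Lambda_t$. The Cauchy–Schwarz inequality gives

$$
\big(\cos\theta+\Gamma_i\mathbf 1_{\{Z_t\le\Lambda_t\}}\sin\theta\big)^2\le(1-\epsilon\sin^2\theta)(1+G_t^2\Lambda_t^4).
$$

Set $v_t=\zeta_tL/\Lambda_t$. Apart from the factor $r_t\le1$, which can only lower $\Psi$, each coordinate of $v$ makes a step of the form in Lemma 2, with $\sigma=\sin\theta$. We integrate over $u$ using Lemma 1(b). For $S_t=\mathbf 1_{\mathcal A_t}\sum_{i\le K}\Psi(v_{i,t})$, this gives

$$
E[S_{t+1}\mid\text{past}]\le(1-ca_t)S_t+CKa_t,\qquad a_t=\int_{|u|\le\log N}\sin^2\theta_t(u)\,\varphi(u)\,du.\tag{9}
$$

The coordinates of $z_0$ are sub-Gaussian, so $ES_0\le CK$.

**Informed rules.** By (9), $S_t+CK(T-t)$ is a nonnegative supermartingale. Except with probability $CKT/\Psi(L)$, we therefore have $\|v_t\|\le L$ on $\mathcal A_t$ for all $t\le T$. By induction, $y_t=0$ and $Z_t\le\Lambda_t$, so condition 1 holds.

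Under (E), take $L=(1+\epsilon)b(KN^3)$ and $\lambda'$ close to $\lambda$. Then $KT/\Psi(L)\to0$, and condition 2 is likely by Lemma 1(a). Letting $\epsilon\to0$ gives the lower bound on $T_{\rm inf}$ in Theorem 2.

Under (P) with $\alpha\ge10$, put $T_0=(N^{3\alpha}/K^4)^{1/(\alpha+4)}$ and $L=(KT_0)^{1/\alpha}$, so that $T_0=N^3/L^4$. Take $T=N^{-\delta}T_0$ with $\delta>0$ small, and $p$ close to $\alpha$. Again $KT/\Psi(L)\to0$. Condition 2 fails with probability at most $N^{o(1)}TL^pN^{-p/2}+o(1)$. This tends to zero because

$$
TL^p\le KT_0^2\le N^{(7\alpha-4)/(\alpha+4)},\qquad \frac{7\alpha-4}{\alpha+4}<\frac\alpha2.
$$

The same inequalities show that $L\le N^{1/2-2\gamma}$ for small $\gamma$.

**Prescribed rules.** Now $a_t$ is deterministic. Taking expectations in (9) gives $ES_t\le CK$ for every $t$, without the factor $T$. Excursions above the envelope may occur, and we must show that they are too brief to be amplified.

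The remainder obeys $y_{i,t+1}=r_t(y_{i,t}\cos\theta+\Gamma_i\tilde y_i\sin\theta)$, where $\tilde y_i=y_{i,t}$ if $Z_t\le\Lambda_t$ and $\tilde y_i=z_{i,t}$ otherwise. Apply (3) to each coordinate, followed by the triangle inequality in $\ell^{p/2}$ or $\ell^\infty$:

$$
\|y_{t+1}\|^2\le(1+G_t^2\Lambda_t^4)\|y_t\|^2+G_t^2Z_t^6\mathbf 1_{\{Z_t>\Lambda_t\}}.
$$

On $\mathcal A_t$, the product of the growth factors is $\Lambda_t^2/L^2\le C$. Hence

$$
\|y_t\|^2\le C\sum_{j<t}G_j^2Z_j^6\mathbf 1_{\{Z_j>\Lambda_j\}}.
$$

As long as $\|y_j\|\le\epsilon L$, a nonzero term requires $(1-\epsilon)L\le\|v_j\|\le\sqrt N$ and $Z_j\le C\|v_j\|$. The conditional mean of $G_j^2$ on regular samples is at most $C/N^3$. By Markov's inequality, the probability that $\|y_t\|>\epsilon L$ on $\mathcal A_t$ for some $t\le T$ is at most

$$
\frac{CKT}{N^3L^2}\ \sup_{(1-\epsilon)L\le a\le\sqrt N}\frac{a^6}{\Psi(a)}.\tag{10}
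$$

Outside that event, $Z_t\le C\|v_t\|+L$.

Under (E), take $L=(1+2\epsilon)b(K)$ and $\lambda'$ close to $\lambda$. Then (10) is at most $CK/\Psi((1-\epsilon)L)\to0$. Condition 1 fails with probability at most $CKT/\Psi(cN^{1/2-\gamma})+o(1)\to0$, and Lemma 1(a) handles condition 2. This proves the lower bound on $T_{\rm pre}$ in Theorem 2.

Under (P), let $T$ be $N^{-\delta}$ times the minimum in (7), and take $L=N^{\delta/(2\alpha)}K^{1/\alpha}$. Then $T=o(\tau(L))$. The supremum in (10) is attained at an endpoint, so (10) is at most

$$
CKL^{-p}+CKTN^{-p/2}.
$$

This tends to zero for $p$ close to $\alpha$. On $\mathcal A_t\cap\{\|y_t\|\le\epsilon L\}$, the expectation of $Z_t^p$ is at most $C(K+L^p)\le CKN^{\delta/2}$. By Markov's inequality and Lemma 1(a), condition 1 or 2 fails with probability at most

$$
TK\,N^{\delta/2-p/2+p\gamma+o(1)}+o(1).
$$

For $p$ close to $\alpha$ and $\gamma$ small, this tends to zero. The lower bound in (7) follows.

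**Gradual rules.** Use the informed argument with the maximum norm, $T\le N^3$, and $\Psi(z)=\cosh(\ell z)$, where $\ell=\sqrt{\log N}$. Add to the definition of a good step that $|\xi_i|\le\sqrt N/\ell$ for all $i\le K$. The sources have a finite moment of order $p>8$, so this condition is unlikely to fail. For $L=O(\ell)$, Lemma 1(a) shows the same for condition 2.

Since $\xi_i$ is centered and $|\sigma|\le N^{-1/2}$, Taylor expansion gives

$$
E\big[e^{\pm\ell\sigma'\xi_i};\ |\xi_i|\le\sqrt N/\ell\big]\le1+C\ell^2\sigma^2+N^{-6}.
$$

For $|z|\ge1$ we have $\Psi(\rho z)\le e^{-c\sigma^2\ell|z|}\Psi(z)$. This absorbs the term $C\ell^2\sigma^2$ once $|z|\ge C\ell$. Hence

$$
E[S_{t+1}\mid\text{past}]\le(1+N^{-6})S_t+N^C.
$$

With $L$ a large constant multiple of $\ell$, the maximal inequality shows that $\|v_t\|\le L$ is likely throughout. This proves Theorem 1. ∎

### 4.5 From a small overlap to the target

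The next lemma needs no gap between the leading features. As in [16], sampling noise breaks the ties.

**Lemma 3.** *Take $f=H$ under (E) and $f=-\sin$ under (P). Fix $\gamma>0$, and suppose that $d_0\ge N^{-1/2}$ and $N^{-3}\le\eta\le d_0^2N^{-1-\gamma}$. From any weights with overlap at least $d_0$, the rule $w_{t+1}\propto w_t+\eta_tf(u_t)x_t$ with $\eta_t\asymp\eta$ is likely to reach $d_*$ within $2\log^2N/(\eta d_0^2)$ steps.*

*Proof.* Let $\hat w_i=w_i$ for $i\le K$ and $\hat w_i=0$ otherwise. We have $E[f(u)s_i]=\psi_iw_i$. For $f=H$, the coefficient is $\psi_i=\kappa\hat w_i^2$. For $f=-\sin$, it is

$$
\psi_i=-h(\hat w_i^2)\,Ee^{-X/2},\qquad h(a)=\frac{E[Ve^{-aV/2}]}{Ee^{-aV/2}}.
$$

Since $-2h'$ is a tilted variance of $V$, it is bounded above and below on $[0,1]$. In both cases, $\psi_i-\psi_k$ equals $\hat w_i^2-\hat w_k^2$ times a factor in $[c,C]$.

Start at overlap $d\ge d_0$ and put $n=\log^2N/(\eta d^2)$. We show that the overlap $d_t$ reaches $\min(2d,d_*)$ within $n$ steps, except with probability $N^{-c}$. Summing over the $O(\log N)$ doublings then proves the lemma. Stop the process when it reaches this level.

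*The mean dynamics are accurate.* Let $\iota=N^{-\gamma/8}$ and $\bar\psi=\sum_kw_k^2\psi_k$. By a fourth moment bound, $\eta_t|f(u)||x|\le d/8$ at all $n$ steps, except with probability $C/N$. On that event, for $i\le K$,

$$
\Delta w_i=\eta_tf(u)(s_i-uw_i)+O\big(d\,\eta^2f(u)^2(|x|^2+Nu^2)\big).
$$

The error bound does not depend on $i$, and its expected sum is at most $CdN^{-\gamma}\log^2N$. Apply Markov's inequality to it. Apply (8) to the centered first term, using $\eta\le d^2N^{-1-\gamma}\le d^4N^{-\gamma}$. Except with probability $N^{-c}$, we obtain for all $i\le K$ and $t<t'\le n$

$$
w_{i,t'}-w_{i,t}=\sum_{t\le j<t'}\eta_j(\psi_i-\bar\psi)w_{i,j}+O(\iota d).\tag{11}
$$

Split time into pieces of $\sqrt\iota/(\eta d^2)$ steps. On a piece, each $w_i$ moves by $O(\sqrt\iota\,d)$. It ends at $(1+e_i)w_i+O(\iota d)$, where $e_i=\sum_j\eta_j(\psi_i-\bar\psi)$. If $i$ leads at the start of the piece, then $e_i\ge\max(0,e_k)-C\iota$ for every $k$. There are $O(\log^2N/\sqrt\iota)$ pieces. Hence, between any two times, $d_t$ falls by at most $o(d)$, and each ratio $|w_k|/d_t$ with $k\le K$ rises by at most $o(1)$.

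*Ties do not persist.* Fix distinct $i,k\le K$, and follow $D=\log|w_i/w_k|$ while $|w_i|$ and $|w_k|$ lie in $[d/4,2d]$. Its increment is

$$
J=\log\big(1+\eta_tf(u)s_i/w_i\big)-\log\big(1+\eta_tf(u)s_k/w_k\big).
$$

Replace $\log(1+a)$ by $a$ when $|a|>1/2$, which changes nothing on the event above. Conditionally on the past,

$$
EJ=\mu D+O(\eta^2/d^2),\qquad EJ^2\asymp\eta^2/d^2,\qquad E|J|^3\le C\eta^3/d^3,
$$

where $\mu\asymp\eta d^2$.

For the lower bound on $EJ^2$, note that every unit projection of $x$ is conditionally Gaussian, with variance a convex combination of the $V_j$. These variances are uniformly tight in $(0,\infty)$, by Markov's inequality and convexity of $a\mapsto e^{-ta}$. So $|f(u)|$ and $d\,|s_i/w_i-s_k/w_k|$ both exceed a constant with probability at least $1/2$.

Let $\Phi(D)=(D^2+\nu^2)^{-1}$, where $\nu^2=C_1\eta/d^4=o(1)$. The remainder of its second-order Taylor expansion is at most $C\Phi(D)|J/\nu|^3$. For $|J|>\nu$, this follows from $\Phi(D+J)\le2\Phi(D)(1+J^2/\nu^2)$. With $a=D^2\Phi(D)\in[0,1]$, we obtain

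$$
\frac{E\Phi(D+J)}{\Phi(D)}\le1-2\mu a+\frac{EJ^2}{\nu^2}\big(5a-1+o(1)\big)\le1-c\eta d^2,
$$

provided that $C_1$ is large. In the range considered, $c\le\Phi\le N^3$. The pair therefore stays in that range for $n/2$ steps with probability at most $CN^3e^{-c\log^2N}$. A union bound excludes this for all pairs.

*The leader grows.* Suppose the process has not stopped by step $n$. If two coordinates exceeded $d_t/2$ at time $n/2$, both would have exceeded $d/4$ throughout the first half, which we have excluded. So in the second half, all features but the leader $i$ stay below $0.6\,d_t$. Then

$$
\psi_i-\bar\psi=\sum_{k\ne i}w_k^2(\psi_i-\psi_k)\ge cd^2(1-d_*^2).
$$

By (11), $|w_i|$ grows by $cd\log^2N$, a contradiction. ∎

### 4.6 The optimal schedule

**Lemma 4.** *Assume (E). Fix $\epsilon\in(0,1/10)$, and let $c\log K\le L\le\log^CN$. Suppose that the first $K$ coordinates of $Y_0=\sqrt Nw_0$ satisfy*

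$$
\max_i|Y_{i,0}|\ge(1+2\epsilon)L,\qquad \sum_iY_{i,0}^4\le CN,\qquad \#\{i:|Y_{i,0}|>L/2\}\le N^{4/5}.
$$

*Then rule (6) is likely to reach $d_*$ within $(1-\epsilon)\tau(L)$ steps.*

*Proof.* Write $\tau=\tau(L)$. On this horizon, $\eta_t\asymp L^2/N^2$. Stop when $d\ge N^{-9/20}$ or $q>L^{7/4}/N$.

Let $R_t$ be the product of the normalizing denominators before step $t$. The ratio $R_{t+1}^2/R_t^2$ has conditional mean $1+2\eta_t\kappa q+(6+o(1))\eta_t^2N$ and conditional variance $O(\eta_t^2)$. We have

$$
\sum_t\eta_tq=o(1),\qquad \sum_t\eta_t^2=o(1),\qquad 6\eta_t^2N=\frac1{2(\tau-t)}.
$$

Apply Doob's inequality to $R_t^2$ divided by the product of these means. It is likely that $R_t^2=(1+o(1))(1-t/\tau)^{-1/2}$ uniformly up to the stopping time.

For $Y_t=\sqrt NR_tw_t$ and $i\le K$, it follows that

$$
Y_{i,t}=Y_{i,0}+\sum_{j<t}\frac{1+o(1)}{2L^2\tau}\,Y_{i,j}^3+M_{i,t}.\tag{12}
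$$

While $R_t$ is bounded, the increments of the martingale $M_i$ have conditional fourth moments $O(\tau^{-2})$. By (8), it is likely that $|M_{i,t}|\le L^{3/4}$ for all $i\le K$ and all $t$.

If $|Y_{i,0}|\le L/2$, comparison of (12) with its differential equation gives $|Y_{i,t}|\le2(|Y_{i,0}|+L^{3/4})$. We split $\sum_{i\le K}Y_{i,t}^4$ into three parts:

- Coordinates currently below $4L^{3/4}$ contribute at most $CNL^{3/2}$, since $|Y_t|^2\le CN$.
- Other coordinates that started below $L/2$ contribute at most $C\sum_iY_{i,0}^4\le CN$.
- The rest contribute at most $CN^{4/5}N^{1/5}$ while $d<N^{-9/20}$.

Thus $q\le CL^{3/2}/N$, and the condition on $q$ does not stop the process first.

The initially largest coordinate dominates the Euler scheme for (12) without noise, started at $(1+\epsilon)L$. Along that scheme, $Y^{-2}$ falls by $(1+o(1))/(L^2\tau)$ per step while $Y\le\sqrt N$. Hence $d$ reaches $N^{-9/20}$ by step $(1+o(1))\tau/(1+\epsilon)^2$. Lemma 3, with $\gamma=1/20$, finishes in $N^{2.9+o(1)}=o(\tau)$ further steps. The claim follows since $(1+\epsilon)^{-2}<1-\epsilon$. ∎

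We now prove the upper bounds in Theorem 2. By high moment bounds and Chernoff's inequality, it is likely that each of the first $N^3$ samples has the following properties: $\big||x|^2-N\big|\le N^{2/3}$, $\sum_is_i^4\le CN$, and at most $N^{4/5}$ of the $K$ sources exceed $b(K)/4$ in magnitude. For the last property, the expected count is $K^{1-4^{-\beta}+o(1)}\le N^{3/4+o(1)}$.

The prescribed rule imprints the first sample. Its largest source magnitude is likely $(1+o(1))b(K)$, so Lemma 4 applies with $L=(1-3\epsilon)b(K)$.

The informed rule takes $L=(1-4\epsilon)b(KN^3)$. It imprints every sample until it has imprinted one with a source magnitude above $(1+3\epsilon)L$. Each sample qualifies with probability at least $N^{-3+c}$, so this likely takes $o(\tau(L))$ steps. Lemma 4 then applies. Letting $\epsilon\to0$ completes the proof of Theorem 2. ∎

### 4.7 Upper bounds for power-law tails

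**Imprinting followed by small steps.** One imprint likely gives overlap at least $d_0=N^{-1/2}\max(1,K^{1/\alpha}/\log N)$. Lemma 3, with $\eta=d_0^2N^{-1-\gamma}$, then succeeds within $N^{3+\gamma+o(1)}K^{-4/\alpha}$ steps. Since $\gamma$ is arbitrary, this gives the first term in (7).

For the informed bound, let $T_0$ and $L=(KT_0)^{1/\alpha}$ be as in Section 4.4. An imprint gives overlap at least $L/(2\sqrt N)$ with probability at least $c/T_0$. Repeating it until this happens, and then applying Lemma 3, takes $T_0N^{\gamma+o(1)}$ steps.

**One-shot learning.** Leave the weights unchanged if $|u|\le\log^4N$, and imprint otherwise. It is likely that $\max_i|w_{i,0}|\le\log N/\sqrt N$, and that at least $K/2$ features have $|w_{i,0}|\ge c/\sqrt N$. Lévy's inequality for symmetric summands then gives

$$
P(|u|>\log^4N)\ge\tfrac12P\Big(\max_i|w_is_i|>\log^4N\Big)\ge KN^{-\alpha/2-o(1)}.
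$$

So the first imprint likely occurs within $N^{\alpha/2+o(1)}/K$ steps.

Call a coordinate *huge* if its magnitude exceeds $\sqrt N\log N$. Three events have negligible probability compared with that of an imprint:

- An imprint with no huge coordinate has probability at most $e^{-c\log^2N}$, by Bernstein's inequality.
- A huge Gaussian coordinate has probability at most $e^{-cN}$.
- A huge source, with the squares of the other coordinates summing to more than $2N$, has probability at most $CKN^{-\alpha/2-1}$, by independence and Chebyshev's inequality.

The first imprinted sample therefore likely has overlap $1-o(1)$ with a feature. This gives the second term in (7) and completes the proof of Theorem 3. ∎

## References

1. C. S. Brito. Scaling of learning time for high dimensional inputs. arXiv:2603.01184, 2026.
2. E. Oja, H. Ogawa and J. Wangviwattana. Learning in nonlinear constrained Hebbian networks. *Artificial Neural Networks*, 385–390, 1991.
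3. M. Rattray. Stochastic trapping in a solvable model of on-line independent component analysis. *Neural Computation* 14, 2002.
4. G. Basalyga and M. Rattray. Statistical dynamics of on-line independent component analysis. *Journal of Machine Learning Research* 4, 2003.
5. G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research* 22, 2021.
6. F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896, 2025.
7. C. J. Li and M. I. Jordan. Stochastic approximation for online tensorial independent component analysis. *Conference on Learning Theory*, 2021.
8. A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
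9. O. Kinouchi and N. Caticha. Optimal generalization in perceptrons. *Journal of Physics A* 25, 1992.
10. C. Van den Broeck and P. Reimann. Unsupervised learning by examples: on-line versus off-line. *Physical Review Letters* 76, 1996.
11. S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *Conference on Learning Theory*, 2015.
12. Q. Qu, J. Sun and J. Wright. Finding a sparse vector in a subspace: linear sparsity using alternating directions. *IEEE Transactions on Information Theory* 62, 2016.
13. D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B* 36, 1974.
14. K. C. Bittner, A. D. Milstein, C. Grienberger, S. Romani and J. C. Magee. Behavioral time scale synaptic plasticity underlies CA1 place fields. *Science* 357, 2017.
15. D. Kh. Fuk. Some probabilistic inequalities for martingales. *Siberian Mathematical Journal* 14, 1973.
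16. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.
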